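\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\bMG}{\hat\beta^{MG}}
\newcommand{\bMGi}{\hat\beta^{MG(-i)}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Limit Theory for the Two-Way Mean Group Estimator with Fixed $T$}
\author{Claude}
\date{Autonomous unpublished manuscript}
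\maketitle

\begin{abstract}
We give a short proof of the stable central limit theorem and the jackknife theorem of Lu and Su (2025) for the two-way mean group estimator. An exact formula for the jackknife pseudo-values replaces their 24-term expansion, and a comparison of characteristic functions replaces the stable martingale central limit theorem. The two theorems are false as printed. We correct one definition and add four conditions, and counterexamples show that none of these changes can be omitted. All the original conclusions then follow, under weaker moment conditions.
\end{abstract}

\section{Introduction}

Economic units often respond differently to the same regressor. A short panel says little about any one response, but it can still reveal their average. Lu and Su (2025, LS hereafter) study this problem in the model
\begin{equation}
y_{it}=\beta_i'x_{it}+\alpha_{i\cdot}+\alpha_{\cdot t}+u_{it}^\dagger,\qquad
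u_{it}^\dagger=\lambda_i'f_t+u_{it},\qquad \beta_i=\beta^0+\eta_i, \label{model}
\end{equation}
where $i\le N$, $t\le T$, and $N\to\infty$ with $T$ fixed. The regressor $x_{it}$ has dimension $K_x$ and may be correlated with the centered slope $\eta_i$. The factors $f_t$ and loadings $\lambda_i$ are not observed. The two-way mean group (TW-MG) estimator $\bMG$ fits all the slopes and additive effects by least squares and averages the fitted slopes. The main results of LS are a stable central limit theorem (CLT) for $\bMG$, their Theorem 3.1, and the validity of jackknife inference, their Theorem 3.2. Most of their effort goes into the latter, for which they invert matrices of order $NK_x$ and split each leave-one-out estimator into 24 terms.

Our proof of both results has three ingredients. First, we eliminate the unit-specific parameters before the time effects, so that only matrices of fixed order are inverted. Second, deleting a unit is equivalent to replacing its outcome by the time effects fitted from the other units. Each jackknife pseudo-value is therefore exactly $\beta^0$ plus a summand of the CLT plus one remainder, and a variance calculation disposes of the remainder. Third, the conditional characteristic function of the estimator factors approximately into a Gaussian term and a term for the slopes. The classical Lyapunov CLT is then sufficient.

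The theorems cannot be proved exactly as LS state them, because they are false in that form. Time effects in $x_{it}$ must be kept in the weights of the estimator. The errors and slopes need a joint independence condition, and the slopes must be uncorrelated with the whole error $u_{it}^\dagger$. Two conditions on the estimability of the time effects are also missing. Each change supplies something that the argument of LS takes for granted, and without any one of them the CLT can fail. In the other direction, we need only slightly more than two moments of the errors, where LS use more than four for the CLT and more than six for the jackknife. We also drop their moment bound on $x_{it}$ and their Assumption 3.3.

The ingredients have a history. Mean group estimation is due to Pesaran and Smith (1995). The order of elimination is that of Chamberlain (1992); see also Arellano and Bonhomme (2012), Graham and Powell (2012), and, for mean group estimators with time effects, Pesaran and Yang (2026). Replacing a deleted observation by its prediction is the leave-one-out device of Craven and Wahba (1979). Our pseudo-value formula is a version of the familiar delete-one-cluster formula for least squares; see MacKinnon, Nielsen and Webb (2023) and Hansen (2025), who also allow a deletion to leave some coefficients unidentified. The mixing property of normalized sums goes back to R\'enyi (1958). Our contribution is to combine these ideas into a short proof and to repair the statements.

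Section \ref{Sec2} derives two exact identities, Section \ref{Sec3} states the theorems, and Section \ref{Sec4} gives the counterexamples. After the conclusion in Section \ref{Sec5}, Appendix \ref{SecA} proves the theorems and Appendix \ref{SecB} proves two elementary lemmas. No result of LS is used.

\textit{Notation.} We write $\|\cdot\|$ for the Frobenius norm, $\mathbb I_n$ for the identity matrix, $\iota_n$ for the vector of ones, and $\mathbb M_{\iota_n}=\mathbb I_n-\iota_n\iota_n'/n$. Sums and maxima over $i$ or $j$ run from $1$ to $N$, and a bar denotes the average over this range. The imaginary unit is $\ii$, and $C$ is an absolute constant that may change from line to line.

\section{Model, Estimation and Inference Procedure\label{Sec2}}

This section contains the algebra of the proof. It uses no distributional assumption.

\subsection{Model}

Stack the $T$ observations on unit $i$ into $\by_i$, $\bx_i$ and $\bu_i^\dagger=F\lambda_i+\bu_i$, where $F=(f_1,\dots,f_T)'$. Let the columns of the $T\times(T-1)$ matrix $G$ be an orthonormal basis of the vectors orthogonal to $\iota_T$, so that $GG'=\mathbb M_{\iota_T}$. Multiplying (\ref{model}) by $G'$ removes the individual effect:
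\begin{equation}
w_i=z_i\beta_i+\theta+e_i, \label{within}
\end{equation}
where $w_i=G'\by_i$, $z_i=G'\bx_i$, $e_i=G'\bu_i^\dagger$ and $\theta=G'(\alpha_{\cdot1},\dots,\alpha_{\cdot T})'$. Suppose that each $\tilde q_{ii}=z_i'z_i/T$ is nonsingular, and put
\[
H_i=(z_i'z_i)^{-1}z_i',\qquad M_i=\mathbb I_{T-1}-z_iH_i,\qquad A=\sum_iM_i .
\]
Then $M_i$ is an orthogonal projection with $M_iz_i=0$ and $H_iM_i=0$. Let $\nu_N$ be the smallest eigenvalue of $A$.

\subsection{Estimation procedure}

After minimizing over the individual effects, least squares in (\ref{model}) minimizes
\begin{equation}
\sum_i\|w_i-z_ib_i-\vartheta\|^2 \label{LS}
\end{equation}
over $b_1,\dots,b_N$ and $\vartheta\in\mathbb R^{T-1}$. For given $\vartheta$ the best $b_i$ is $H_i(w_i-\vartheta)$, which leaves $\sum_i\|M_i(w_i-\vartheta)\|^2$. The minimizer is thus unique exactly when $\nu_N>0$, and then
\[
\hat\theta=A^{-1}\sum_jM_jw_j,\qquad \hat\beta_i=H_i(w_i-\hat\theta).
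\]
Consequently $\bMG=N^{-1}\sum_i\hat\beta_i$ satisfies, whatever the outcomes $w_i$,
\begin{equation}
N\bMG=\sum_ic_iw_i,\qquad c_i=H_i-\Gamma M_i,\qquad \Gamma=\Big(\sum_jH_j\Big)A^{-1}. \label{linear}
\end{equation}
Let $\chi_i'=c_iG'$ be the weight on $\by_i$, and let $\zeta_i=\chi_i'\bu_i^\dagger+\eta_i$. Note that $\|\chi_i\|=\|c_i\|$. Since $c_iz_i=\mathbb I_{K_x}$ and $\sum_ic_i=0$, (\ref{within}) and (\ref{linear}) give
\begin{equation}
c_i(w_i-\theta)=\beta^0+\zeta_i\qquad\text{and}\qquad \bMG=\beta^0+\bar\zeta. \label{id1}
\end{equation}

\begin{remark}[The weights of LS]\label{Rweights}
Let $\mathbf X$ be block diagonal with blocks $\bx_i$, and let $\mathbb M_{\mathbf D}=\mathbb M_{\iota_N}\otimes\mathbb M_{\iota_T}$. The coefficients of a linear map are unique, so partitioned regression gives
\[
(\chi_1',\dots,\chi_N')=(\iota_N'\otimes\mathbb I_{K_x})(\mathbf X'\mathbb M_{\mathbf D}\mathbf X)^{-1}\mathbf X'\mathbb M_{\mathbf D}.
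\]
LS define $\chi_i$ by this formula with $\bx_i^o$ in place of $\bx_i$, where $\bx_i^o$ is the regressor without its additive individual and time effects. Removing individual effects changes nothing, so the definitions agree when $x_{it}$ has no time effect. Removing time effects does change $\mathbb M_{\mathbf D}\mathbf X$, because each unit multiplies them by its own slope; see Example \ref{Ex0}. We therefore read $\bx_i^o$ as the regressor with only its individual effect removed.
\end{remark}

\subsection{Inference procedure}

Let $\bMGi$ and $\hat\theta^{(-i)}$ be the estimators computed without unit $i$. They exist when $\nu_N>1$, because the eigenvalues of $A-M_i$ are at least $\nu_N-1$. In terms of the pseudo-values $P_i=N\bMG-(N-1)\bMGi$, the jackknife variance estimator of LS is
\begin{equation}
\begin{split}
\hat\Omega^{MG}&=(N-1)\sum_i(\bMGi-\bar{\hat\beta})(\bMGi-\bar{\hat\beta})'\\
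&=\frac1{N-1}\sum_i(P_i-\bar P)(P_i-\bar P)',
\end{split}\label{jack}
\end{equation}
where $\bar{\hat\beta}$ is the average of the $\bMGi$.

To compute $P_i$, replace $w_i$ in (\ref{LS}) by $\hat\theta^{(-i)}$. The leave-one-out estimates, together with $b_i=0$, minimize the sum of the other $N-1$ terms and make the $i$th term zero. They are therefore the full-sample solution for the modified data, and (\ref{linear}) yields
\[
(N-1)\bMGi=\sum_{j\ne i}c_jw_j+c_i\hat\theta^{(-i)}.
\]
Subtracting this from (\ref{linear}) gives $P_i=c_i(w_i-\hat\theta^{(-i)})$. By (\ref{id1}) and $M_jz_j=0$,
\begin{equation}
P_i=\beta^0+\zeta_i-c_id_i,\qquad d_i=\hat\theta^{(-i)}-\theta=(A-M_i)^{-1}\sum_{j\ne i}M_je_j. \label{id2}
\end{equation}

\section{Asymptotic Properties of $\bMG$\label{Sec3}}

We list the assumptions taken from LS separately from those we add, and then state the two theorems.

\subsection{Basic assumptions}

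Let $\cF_1\subset\cF_2\subset\cdots$ be sigma-fields such that $F,z_1,\dots,z_N$ are $\cF_N$-measurable. The choice of LS is $\cF_N=\sigma(F,\bx_1^o,\dots,\bx_N^o)$. Write $E_N=E(\cdot\mid\cF_N)$ and $\cF_\infty=\sigma(\bigcup_N\cF_N)$. We set $c_i=0$ and $\chi_i=0$ when $\nu_N=0$, and give an estimator the value zero when it does not exist. These conventions apply only on events whose probability will tend to zero.

\begin{assumption}\label{A1}
For some $p\in(2,3]$:

(i) $E_N\bu_i^\dagger=0$ for $i\le N$, and $\kappa_N=\max_iE_N\|\bu_i^\dagger\|^p=O_p(1)$;

(ii) the $\eta_i$ are independent, $E\eta_i=0$, $\sup_{i\ge1}E\|\eta_i\|^p<\infty$, and $N^{-1}\sum_iE\eta_i\eta_i'\to\Omega_\eta$;

(iii) each $\tilde q_{ii}$ is nonsingular a.s., and $\max_i\|\tilde q_{ii}^{-1}\|=o_p(N)$;

(iv) $N^{-1}\sum_i\chi_i'E_N(\bu_i^\dagger\bu_i^{\dagger\prime})\chi_i\pto\Omega_1^{MG}$, an a.s.\ positive definite matrix.
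\end{assumption}

Assumptions 3.1--3.2 of LS imply Assumption \ref{A1} with $p=2+\min(\delta,1)$, where $\delta$ is their moment parameter. Part (i) follows from their bound on the conditional moments of order $4+2\delta$ of $\bu_i$ and $\lambda_i$, which we take to be uniform in $i$, as their proof does. Part (iii) follows from their condition $\sum_i\|\tilde q_{ii}^{-1}\|^2=O_p(N)$. Parts (ii) and (iv) are theirs.

\begin{assumption}\label{A2}
(i) Given $\cF_N$, the pairs $(\bu_i^\dagger,\eta_i)$, $i\le N$, are independent;

(ii) $E_N(\bu_i^\dagger\eta_i')=0$ for $i\le N$;

(iii) $\nu_N\pto\infty$;

(iv) $\sum_i\|\chi_i\|^2=O_p(N)$.
\end{assumption}

Assumption \ref{A2} is what we add. LS impose independence on the errors and on the slopes separately, and infer asymptotic independence of the two sums from a zero covariance. Part (i) makes that inference valid. They assume (ii) for $\bu_i$ but use it for $\bu_i^\dagger$. We do not require $E_N\eta_i=0$, so the slopes may still be correlated with the regressors.

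Parts (iii) and (iv) are absent from LS because of an error in applying the Woodbury formula. In their notation, they invert $\mathbf Q^{(d)}-\mathbf{CC}'$ using the middle factor $(\mathbb I_T+\mathbf C'\mathbf C)^{-1}$, which is always bounded. The correct factor is the inverse of
\[
\mathbb I_T-\mathbf C'[\mathbf Q^{(d)}]^{-1}\mathbf C=\iota_T\iota_T'/T+GAG'/N,
\]
and it is $O_p(1)$ exactly when $N/\nu_N=O_p(1)$. Under their assumptions, that condition implies (iii) and (iv), since it gives $\Gamma=O_p(1)$ and $\|H_i\|^2=\tr(\tilde q_{ii}^{-1})/T$.

\begin{remark}[Random sampling]
Suppose that $(\bx_i^o,\bu_i,\lambda_i,\eta_i)$ are i.i.d.\ given a sigma-field $\mathcal C\supset\sigma(F)$ of common shocks, and let $\cF_N=\sigma(\mathcal C,\bx_1^o,\dots,\bx_N^o)$. Then (i) holds, and $A/N\to E(M_1\mid\mathcal C)$ a.s. A null vector of this limit is a.s.\ a null vector of every $M_i$, and hence of $A$. If $\bMG$ exists with probability approaching one, the limit must therefore be nonsingular, and $N/\nu_N=O_p(1)$. In this setting only part (ii) of Assumption \ref{A2} goes beyond the assumptions of LS.
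\end{remark}

\subsection{Asymptotic normality of $\bMG$}

Recall that $S_N\to S$ \emph{$\cF_\infty$-stably} if $S_N\dto S$ under $P(\cdot\mid B)$ for every $B\in\cF_\infty$ with $P(B)>0$. Let $\Omega^{MG}=\Omega_1^{MG}+\Omega_\eta$, which may be taken $\cF_\infty$-measurable. The first theorem is the corrected form of Theorem 3.1 of LS.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A2},
\[
\sqrt N(\bMG-\beta^0)=\frac1{\sqrt N}\sum_i(\chi_i'\bu_i^\dagger+\eta_i)\to(\Omega^{MG})^{1/2}\mathbb Z\quad\cF_\infty\text{-stably},
\]
where $\mathbb Z\sim N(0,\mathbb I_{K_x})$ is independent of $\cF_\infty$. The equality holds whenever $\bMG$ exists, an event whose probability tends to one.
\end{theorem}

As in LS, the limiting variance may be random, $\Omega_\eta$ may be singular, and the units need not be identically distributed. Dependence over time is unrestricted.

\subsection{Asymptotic inference on $\beta^0$}

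The second theorem is the corrected form of Theorem 3.2 of LS. It needs no further condition.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A2},

(i) $\hat\Omega^{MG}=N^{-1}\sum_i(\chi_i'\bu_i^\dagger+\eta_i)(\chi_i'\bu_i^\dagger+\eta_i)'+o_p(1)=\Omega^{MG}+o_p(1)$;

(ii) $(\mathbb S'\hat\Omega^{MG}\mathbb S)^{-1/2}\sqrt N\,\mathbb S'(\bMG-\beta^0)\dto N(0,1)$ for every fixed nonzero $\mathbb S\in\mathbb R^{K_x}$.
\end{theorem}

\section{Counterexamples\label{Sec4}}

The examples in this section are not used in the proofs. Each satisfies Assumptions 3.1--3.3 of LS as printed and violates the conclusion of their Theorem 3.1. The first concerns the definition of the weights. In each remaining case, with $\cF_N$ chosen as in LS, exactly one part of Assumption \ref{A2} fails.

Take $T=3$, $K_x=1$ and $G=(g_1,g_2)$. Let $\epsilon=\pm1$ be a fair sign, independent of all other primitive variables. Unless stated otherwise, the $\bu_i$ are i.i.d.\ $N(0,\mathbb I_3)$, the quantities $F$, $\lambda_i$ and $\eta_i$ are zero, and $\bx_i$ runs periodically through $g_1,g_2,-g_1,-g_2$. In this base design $A=(N/2)\mathbb I_2+O(1)$ and $\chi_i=\bx_i+O(1/N)$. When $4$ divides $N$, $\chi_i=\bx_i$ exactly.

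\begin{example}[Time effects in the regressor]\label{Ex0}
Add the time effect $2g_1$ to every $\bx_i$. Weights computed without it give the limiting variance $1$.\footnote{If the matrices $\hat\omega_j$ of LS are computed from the actual regressor, and only the remaining factor of their $\chi_j$ from $\bx_j^o$, then $\hat\omega_j/T=(1+\Gamma z_j)/\|z_j\|^2$ and the predicted variance is $335/27$, which is also incorrect.} But $z_i'$ now runs through $(3,0),(2,1),(1,0),(2,-1)$, so that
\[
N^{-1}\sum_i\|H_i\|^2\to\tfrac{17}{45},\qquad \bar H\to(\tfrac8{15},0),\qquad A/N\to\diag(\tfrac1{10},\tfrac9{10}).
\]
By (\ref{linear}), $\sqrt N(\bMG-\beta^0)$ is normal with variance tending to $\frac{17}{45}+10(\frac8{15})^2=\frac{29}9$.
\end{example}

\begin{example}[Failure of (i)]
Let $\eta_i=\epsilon\,\bx_i'\bu_i$. The $\eta_i$ are i.i.d.\ $N(0,1)$, and $E(\bu_i\eta_i\mid\bu_1,\dots,\bu_{i-1})=0$. When $4$ divides $N$,
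\[
\sqrt N(\bMG-\beta^0)=(1+\epsilon)N^{-1/2}\sum_i\bx_i'\bu_i,
\]
which vanishes with probability $1/2$. Thus Theorem 3.2(ii) of LS fails as well.
\end{example}

\begin{example}[Failure of (ii)]
Let the $\eta_i$ be i.i.d.\ $N(0,1)$ and independent of the $\bu_i$. Put $F=\epsilon g_1$ and $\lambda_i=(g_1'\bx_i)\eta_i$. Then $\Omega_1^{MG}+\Omega_\eta=3/2+1=5/2$. When $4$ divides $N$, however, $\zeta_i=\bx_i'\bu_i+\{1+\epsilon(g_1'\bx_i)^2\}\eta_i$. Given $\epsilon$, the law of $\sqrt N(\bMG-\beta^0)$ is therefore $N(0,5/2+\epsilon)$.
\end{example}

\begin{example}[Failure of (iii) or (iv)]
Let $J$ be either $\{1\}$ or $\{1,2,4,8,\dots\}$, and let $m_N$ count its elements up to $N$. Put $\bx_i=g_2$ for $i\in J$ and $\bx_i=s_ig_1$ otherwise, with nonrandom signs $s_i$ such that $\sigma_N=\sum_{i\le N,\,i\notin J}s_i$ satisfies $\sigma_N/(m_N\sqrt N)\to1$. (Choose each sign to move the sum toward $\sqrt N$ in the first case and toward $\sqrt N\log_2N$ in the second.) Let $\bu_1=\epsilon g_1$, and let $\bu_i=0$ for the other $i\in J$. Then $A=\diag(m_N,N-m_N)$ and
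\[
c_i=(-\sigma_N/m_N,\ 1)\quad(i\in J),\qquad c_i=(s_i,\ -m_N/(N-m_N))\quad(i\notin J).
\]
Hence $\Omega_1^{MG}=2$, while $\sqrt N(\bMG-\beta^0)\dto\mathbb Z-\epsilon$ with $\mathbb Z$ standard normal and independent of $\epsilon$. This limit has fourth moment $10$, so it is not $N(0,2)$. Since $\nu_N=m_N$ for large $N$ and $N^{-1}\sum_i\|\chi_i\|^2\sim1+m_N$, only (iii) fails for the first choice of $J$, and only (iv) for the second.
\end{example}

\section{Conclusion\label{Sec5}}

The units in the TW-MG regression interact only through $T-1$ time effects. This yields the exact identities (\ref{id1}) and (\ref{id2}), from which the corrected CLT and jackknife theorem of LS follow by elementary arguments. We have not treated their pooled estimator or their poolability test.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
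\item Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.
\item Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numerische Mathematik} 31, 377--403.
\item Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.
\item Hansen, B. E. (2025). Jackknife standard errors for clustered regression. \emph{Review of Economic Studies}, forthcoming.
\item H\"ausler, E. and Luschgy, H. (2015). \emph{Stable Convergence and Stable Limit Theorems}. Springer.
\item Lu, X. and Su, L. (2025). Two-way mean group estimators for heterogeneous panel models with fixed $T$. arXiv:2508.10302.
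\item MacKinnon, J. G., Nielsen, M. \O. and Webb, M. D. (2023). Fast and reliable jackknife and bootstrap methods for cluster-robust inference. arXiv:2301.04527.
\item Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68, 79--113.
\item Pesaran, M. H. and Yang, L. (2026). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680, version of October 2026.
\item R\'enyi, A. (1958). On mixing sequences of sets. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 9, 215--228.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.
\end{list}}

\appendix

\section{Proofs of the Main Results\label{SecA}}

Throughout, fix $t\in\mathbb R^{K_x}$ and write
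\[
a_j=N^{-1/2}t'\chi_j'\bu_j^\dagger,\qquad b_j=N^{-1/2}t'\eta_j,\qquad L_N=\sum_jE_N(|a_j|^p+|b_j|^p).
\]
Given $\cF_N$, the pairs $(a_j,b_j)$ are independent and $E_Na_j=E_Na_jb_j=0$. Moreover, $v_N=\sum_jE_Na_j^2\pto v=t'\Omega_1^{MG}t$. We use the conditional Markov inequality in this form: if $\xi_N\ge0$ and $E_N\xi_N=o_p(1)$, then $\xi_N=o_p(1)$.

\subsection{Proof of Theorem \ref{T1}}

The equality is (\ref{id1}), and $P(\nu_N>0)\to1$. It remains to find the limit of $N^{-1/2}\sum_j\zeta_j$.

We first show that $L_N=o_p(1)$. Since $H_jM_j=0$, we have $\|c_j\|^2=\|H_j\|^2+\|\Gamma M_j\|^2$ when $\nu_N>0$. Summing gives $\sum_j\|c_j\|^2\ge\tr(\Gamma A\Gamma')\ge\nu_N\|\Gamma\|^2$. By Assumptions \ref{A1}(iii) and \ref{A2}(iii)--(iv),
\[
\max_j\|c_j\|^2\le T^{-1}\max_j\tr(\tilde q_{jj}^{-1})+\nu_N^{-1}\sum_j\|c_j\|^2=o_p(N).
\]
Therefore
\[
\sum_jE_N|a_j|^p\le\|t\|^p\kappa_N\Big(\frac1N\max_j\|c_j\|^2\Big)^{p/2-1}\frac1N\sum_j\|c_j\|^2=o_p(1).
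\]
Also $\sum_jE|b_j|^p=O(N^{1-p/2})$, so $L_N=o_p(1)$.

Next, apply Lemma \ref{L1} below to the conditional law of each $(a_j,b_j)$. Conditional independence and the inequality $|\prod_j\phi_j-\prod_j\psi_j|\le\sum_j|\phi_j-\psi_j|$, valid for complex numbers of modulus at most one, give
\begin{equation}
\Big|E_Ne^{\ii\sum_j(a_j+b_j)}-e^{-v_N/2}E_Ne^{\ii\sum_jb_j}\Big|\le\min(2,CL_N)\pto0. \label{factor}
\end{equation}
Let $W$ be bounded and $\cF_m$-measurable for some $m$. For $N\ge m$, both $W$ and $v_N$ are $\cF_N$-measurable. By (\ref{factor}), bounded convergence and Lemma \ref{L2} below,
\begin{align*}
E\big[We^{\ii\sum_j(a_j+b_j)}\big]
&=E\big[We^{-v_N/2}e^{\ii\sum_jb_j}\big]+o(1)\\
&=E\big[We^{-v/2}e^{\ii\sum_jb_j}\big]+o(1)\to E\big[We^{-t'\Omega^{MG}t/2}\big].
\end{align*}
Approximation in $L^1$ extends this limit to $W=\mathbf 1_B$ for every $B\in\cF_\infty$. Since $t$ is arbitrary, L\'evy's continuity theorem under $P(\cdot\mid B)$ completes the proof. \hfill$\blacksquare$

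\begin{lemma}\label{L1}
Let $2<p\le3$, and let $a,b$ be real random variables with $\ell=E(|a|^p+|b|^p)<\infty$ and $Ea=Eab=0$. Then $|Ee^{\ii(a+b)}-e^{-Ea^2/2}Ee^{\ii b}|\le C\ell$.
\end{lemma}

\begin{lemma}[R\'enyi]\label{L2}
Under Assumption \ref{A1}(ii), $E[Ve^{\ii\sum_jb_j}]\to E[V]\,e^{-t'\Omega_\eta t/2}$ for every bounded random variable $V$.
\end{lemma}

\subsection{Proof of Theorem \ref{T2}}

(i) The inequality of von Bahr and Esseen (1965) states that $E|\sum_jX_j|^r\le2\sum_jE|X_j|^r$ for independent centered $X_j$ and $1\le r\le2$. Apply it with $r=p/2$, conditionally to the centered versions of $a_j^2+2a_jb_j$ and unconditionally to those of $b_j^2$:
\begin{gather*}
E_N\Big|\sum_j(a_j^2+2a_jb_j)-v_N\Big|^{p/2}\le CL_N\pto0,\\
E\Big|\sum_j(b_j^2-Eb_j^2)\Big|^{p/2}\le C\sum_jE|b_j|^p\to0.
\end{gather*}
Thus $\sum_j(a_j+b_j)^2\pto t'\Omega^{MG}t$ for every $t$, which means that
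\begin{equation}
N^{-1}\sum_j\zeta_j\zeta_j'\pto\Omega^{MG}. \label{LLN}
\end{equation}

Now work on the event $\{\nu_N>1\}$, which belongs to $\cF_N$ and has probability tending to one. Given $\cF_N$, the $e_j$ are independent and centered, with $E_N\|e_j\|^2\le\kappa_N^{2/p}$. Since $\sum_{j\ne i}M_jM_j'=A-M_i$, the vector $d_i$ in (\ref{id2}) satisfies
\[
E_N\|d_i\|^2\le\kappa_N^{2/p}\sum_{j\ne i}\|(A-M_i)^{-1}M_j\|^2=\kappa_N^{2/p}\tr\{(A-M_i)^{-1}\}\le\frac{T\kappa_N^{2/p}}{\nu_N-1}.
\]
The remainders $r_i=c_id_i$ therefore obey
\begin{equation}
E_N\Big[\frac1N\sum_i\|r_i\|^2\Big]\le\frac{T\kappa_N^{2/p}}{\nu_N-1}\cdot\frac1N\sum_i\|c_i\|^2=o_p(1). \label{rem}
\end{equation}
By (\ref{jack}) and (\ref{id2}),
\[
\hat\Omega^{MG}=\frac1{N-1}\sum_i(\zeta_i-\rho_i)(\zeta_i-\rho_i)',\qquad\rho_i=r_i-\bar r+\bar\zeta.
\]
Here $N^{-1}\sum_i\|\rho_i\|^2\le N^{-1}\sum_i\|r_i\|^2+\|\bar\zeta\|^2=o_p(1)$ by (\ref{rem}) and Theorem \ref{T1}, while $N^{-1}\sum_i\|\zeta_i\|^2=O_p(1)$ by (\ref{LLN}). The Cauchy--Schwarz inequality gives $\hat\Omega^{MG}=N^{-1}\sum_i\zeta_i\zeta_i'+o_p(1)$. With (\ref{LLN}), this proves (i).

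(ii) If $S_N\to S$ $\cF_\infty$-stably and $V_N\pto V$ with $V$ measurable with respect to $\cF_\infty$, then $(S_N,V_N)\dto(S,V)$ (H\"ausler and Luschgy, 2015, Theorem 3.18). By Theorem \ref{T1}, part (i) and continuous mapping, the statistic converges in distribution to $(\mathbb S'\Omega^{MG}\mathbb S)^{-1/2}\mathbb S'(\Omega^{MG})^{1/2}\mathbb Z$. This variable is $N(0,1)$ given $\cF_\infty$, and hence unconditionally. \hfill$\blacksquare$

\section{Proofs of the Technical Lemmas\label{SecB}}

\subsection{Proof of Lemma \ref{L1}}

The left side is at most $2$, so we may assume $\ell\le1$. Put $s=Ea^2$. The Taylor bound $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^p$, applied at $a+b$ and at $b$, gives
\[
Ee^{\ii(a+b)}-Ee^{\ii b}=-s/2+O(\ell),
\]
because $Ea=Eab=0$. On the other hand,
\[
(e^{-s/2}-1)Ee^{\ii b}=-s/2+O(s^2+sE|b|).
\]
The implied constants are absolute. By Jensen's inequality, $s^2+sE|b|\le\ell^{4/p}+\ell^{3/p}\le2\ell$. Subtracting the two displays proves the claim. \hfill$\blacksquare$

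\subsection{Proof of Lemma \ref{L2}}

Neither side changes if $V$ is replaced by $E(V\mid\eta_1,\eta_2,\dots)$. By approximation in $L^1$, we may then assume that $V$ is a bounded function of $\eta_1,\dots,\eta_m$ for a fixed $m$. Since $b_1+\dots+b_m\to0$ a.s., independence gives
\[
E\big[Ve^{\ii\sum_jb_j}\big]=E[V]\,Ee^{\ii\sum_{j>m}b_j}+o(1).
\]
The last expectation tends to $e^{-t'\Omega_\eta t/2}$ by Lyapunov's CLT, or by Chebyshev's inequality if $t'\Omega_\eta t=0$. \hfill$\blacksquare$

\end{document}
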